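\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\w}{\pmb{w}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\WOWA}{\mathrm{WOWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{\mathrm{top}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Nearly tight bounds on reducing the number of objectives under the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a problem with $n$ binary variables and $K$ nonnegative linear objectives, aggregated by an Ordered Weighted Averaging (OWA) criterion with nonincreasing weights. Its feasible set is accessed through a solver for instances with only $m$ objectives. We determine the best achievable approximation ratio, up to factors polylogarithmic in $nK$, for all $n$, all $m\le K$ and all such weights. The ratio is given by an explicit formula, which is at most $\max\{1,(w_1Kn/m)^{1/3}\}$ and can be polynomially smaller than the known guarantee for aggregating objectives. Our randomized algorithm calls the solver $O(\log K)$ times. The objectives it submits carry probabilities or, if the solver is exact, constant terms instead. The lower bound holds for every randomized algorithm that makes polynomially many adaptive calls to an exact solver, with arbitrary nonnegative costs and arbitrary OWA weights. For weights generated by a fixed concave function of bounded slope, and $K\ge n$, we also show that the best ratio falls from nearly $w_1K$ to nearly~$1$ when the number of distinct objectives is within a polylogarithmic factor of~$n$.
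\end{abstract}

\textbf{Keywords:} multiobjective optimization; ordered weighted averaging; scenario reduction; approximation algorithms; oracle lower bounds

\section{Introduction}

When the costs of a combinatorial problem are described by a sample of scenarios, every scenario becomes an objective. The Ordered Weighted Averaging (OWA) criterion~\cite{Y88} combines the $K$ objective values by sorting them and applying weights $w_1,\dots,w_K$. Nonincreasing weights express risk aversion. They include the maximum, the average, and the mean of the $p$ worst outcomes, known as the $p$-centra criterion.

Exact methods slow down quickly as $K$ grows, so one would like to solve an instance with few objectives instead. A single objective suffices for the approximation ratio $w_1K$~\cite{KZ15}. Chassein, Goerigk, Kasperski and Zieli\'nski~\cite{CGKZ18}, extending~\cite{CG18}, average groups of $\ell$ objectives. This leaves $m=K/\ell$ objectives and gives the ratio $\rho\ell$, where
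\[
\rho=\max_{k\le m}\frac{W(k)}{W(k\ell)},\qquad W(k)=w_1+\dots+w_k .
\]
The method was later used for regret criteria~\cite{BGKZ23}. It ignores the costs, and its guarantee deteriorates as the sample grows. For the $p$-centra criterion it is no better than $w_1K$ unless $m>p$. A clustering heuristic that does use the costs performs well in the experiments of~\cite{CGKZ18}, but has no comparable guarantee. Later papers choose representative scenarios for min-max and distributionally robust problems by optimizing a guarantee for the given instance~\cite{GK22,FGK24,ADLPS25}. To our knowledge, it has remained open what the best reduction to $m$ objectives achieves on a problem with $n$ variables.

We answer this question up to polylogarithmic factors. Define
\begin{equation}\label{eq:alpha}
\alpha^*(n,m,\w)=\max\left\{1,\ \max_{1\le P\le N\le K}\frac{W(P)}{W(N)}
\min\left\{\frac NP,\ \frac Nm,\ \sqrt n,\ \Big(\frac{nN}{mP}\Big)^{1/3}\right\}\right\}.
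\end{equation}
For nonnegative costs and nonincreasing weights, a randomized algorithm attains the ratio $\alpha^*\cdot\mathrm{polylog}(nK)$ with $O(\log K)$ calls to a solver for $m$ objectives (Theorem~\ref{thm:upper}). The reduced objectives carry probabilities, as in the weighted OWA criterion of~\cite{T97,KZ16}. If the solver is exact and accepts constant terms, ordinary OWA suffices. Conversely, no algorithm that accesses the feasible set only through polynomially many such calls attains $\alpha^*/\mathrm{polylog}(nK)$ (Theorem~\ref{thm:lower}). The lower bound allows unlimited computation and arbitrary nonnegative reduced costs. It therefore covers every ordering, clustering and sampling of the objectives, and also iterative methods.

For the $p$-centra criterion, with $\kappa=w_1K=K/p$, the formula becomes
\begin{equation}\label{eq:centra}
\alpha^*=\max\left\{1,\ \min\left\{\kappa,\ \frac Km,\ \sqrt n,\ \Big(\frac{\kappa n}{m}\Big)^{1/3}\right\}\right\}.
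\end{equation}
The first two terms correspond to the algorithms of~\cite{KZ15} and~\cite{CGKZ18}, and the third to ellipsoidal approximation~\cite{GHIM09,BDFKNR12}. The cube root is new. For instance, let $\kappa=\sqrt n$ and $K=n^2$. Then $\rho\ell$ is at least $\sqrt n$ for every $m\le n^{3/2}$, whereas $\alpha^*=n^{1/6}$ for $m=n$ and $\alpha^*=1$ for $m=n^{3/2}$.

Polylogarithmic factors hide the whole picture when $w_1K$ is bounded, which is the case for the weight families tested in~\cite{CGKZ18}. We treat this case separately. There, $O(n\log(nK))$ suitably repeated objectives give the ratio $1+\varepsilon$ for any fixed $\varepsilon>0$ (Theorem~\ref{thm:sample}). For weights with a fixed generating function and $K\ge n$, a solver for $n/\mathrm{polylog}(nK)$ objectives cannot improve on $w_1K$ by a fixed amount (Theorem~\ref{thm:threshold}).

Several standard ideas enter the proofs. Subsampling followed by hashing comes from streaming algorithms~\cite{IW05,BBCKY17}, and sparse witnesses are an instance of Maurey's empirical method~\cite{P81}. Hiding a random set is a common way to prove oracle lower bounds~\cite{SF11}, and we count sign patterns as in~\cite{GJ95}. Theorem~\ref{thm:sample} adapts known importance sampling arguments (see, e.g.,~\cite{MMR21,JLLS23}).

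Section~\ref{sec:form} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the algorithm and the lower bound. Section~\ref{sec:bounded} deals with bounded $w_1K$.

\section{Problem formulation}\label{sec:form}

Let $\X\subseteq\{0,1\}^n$ be nonempty, and let $C$ be a nonnegative $K\times n$ matrix whose rows are the objectives. We identify binary vectors with subsets of $[n]=\{1,\dots,n\}$ and write $\pmb a(S)=\sum_{i\in S}a_i$. For a nonnegative vector $\y$, let $|\y|$ be the sum of its entries and $y_{(j)}$ its $j$th largest entry. Put $\tp_p(\y)=y_{(1)}+\dots+y_{(p)}$, padding $\y$ with zeros if needed. Given $w_1\ge\dots\ge w_K\ge0$ with $W(K)=1$, the problem is
\[
\OPT=\min_{\x\in\X}f(\x),\qquad f(\x)=\OWA_{\w}(C\x),\qquad \OWA_{\w}(\y)=\sum_{j\in[K]}w_jy_{(j)} .
\]
The function $\OWA_{\w}$ is monotone and subadditive, and $W(j)/j$ is nonincreasing. Chebyshev's sum inequality gives
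\begin{equation}\label{eq:cheb}
\OWA_{\w}(\y)\ \ge\ \frac{W(j)}{j}\,\tp_j(\y)\ \ge\ W(j)\,y_{(j)}\qquad(j\in[K]).
\end{equation}

A reduced instance has $m\le K$ objectives $\pmb a_1,\dots,\pmb a_m\in\R^n_+$ and two probability vectors $\pmb\nu,\pmb v\in\R^m_+$. Let $V$ be the piecewise linear function through the points $(i/m,\,v_1+\dots+v_i)$, $i=0,\dots,m$. The criterion of the reduced instance is the weighted OWA~\cite{T97,KZ16},
\[
\bar f(\x)=\WOWA_{\pmb\nu,\pmb v}(\pmb a_1^T\x,\dots,\pmb a_m^T\x),\qquad
\WOWA_{\pmb\nu,\pmb v}(\y)=\int_0^\infty V\Big(\sum_{j:\,y_j>t}\nu_j\Big)\,dt .
\]
It is nondecreasing in $\y$, and it equals $\OWA_{\pmb v}$ when $\pmb\nu$ is uniform. The vector $\pmb\nu$ lets one objective stand for several identical ones.

An \emph{$m$-solver} takes a reduced instance and returns a minimizer of $\bar f$ over $\X$, breaking ties arbitrarily. An algorithm knows $C$ and $\w$, but learns about $\X$ only from the solver.

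\begin{lemma}\label{lem:formula}
We have
\[
\alpha^*(n,m,\w)\le\max\left\{1,\ \min\left\{\frac{KW(m)}m,\ \sqrt n,\ \Big(\frac{w_1Kn}{m}\Big)^{1/3}\right\}\right\},
\]
with equality for the $p$-centra criterion. If $m=K/\ell$, then $KW(m)/m\le\rho\ell$. If $m'\le m$, then $\alpha^*(n,m',\w)\le(m/m')\,\alpha^*(n,m,\w)$.
\end{lemma}
\begin{proof}
The first bound follows from $N/W(N)\le K$, $W(P)/\max\{P,m\}\le W(m)/m$, $W(P)/P\le w_1$ and $W(P)\le W(N)$. For the $p$-centra criterion, $W(j)=\min\{1,j/p\}$ and the bound is attained at $P=p$, $N=K$. The second claim follows by taking $k=m$ in the definition of $\rho$. The third holds for each term in~\eqref{eq:alpha}.
\end{proof}

This proves~\eqref{eq:centra}. As another example, take $W(j)=(j/K)^\gamma$ with $0<\gamma\le1$, $K\ge n^{3/2}$ and $m=n$. Then $\alpha^*=1$ if $\gamma\ge1/3$. If $\gamma<1/3$, the choice $P=1$, $N=\lfloor n^{3/2}\rfloor$ gives $\alpha^*=\Omega(n^{(1-3\gamma)/2})$.

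We use the following Chernoff bounds. If $Y$ is a sum of independent variables in $[0,1]$ with mean $\mu$, and $\zeta\in(0,1]$, then $\Pr[Y\le(1-\zeta)\mu]\le e^{-\zeta^2\mu/2}$ and $\Pr[Y\ge(1+\zeta)\mu]\le e^{-\zeta^2\mu/3}$. Moreover, $\Pr[Y\ge t]\le2^{-t}$ for $t\ge6\mu$.

\section{The reduction algorithm}\label{sec:upper}

In this section $L=\lceil\log_2(2nK)\rceil$ and $\Gamma=112L^5$. Set $m'=1$ if $m\le2L$, and $m'=\lfloor(m-1)/L\rfloor$ otherwise. Then $m/m'\le2L$, so Lemma~\ref{lem:formula} gives
\begin{equation}\label{eq:a}
\alpha:=\lceil\alpha^*(n,m',\w)\rceil\le4L\,\alpha^*(n,m,\w).
\end{equation}
Fix an optimal solution $\x^*$, and suppose for now that the costs are scaled so that $f(\x^*)\le1$. We construct nonnegative functions of $\x$, called \emph{tests}, with two properties. Their sum at $\x^*$ is small, and every $\x$ at which all of them are at most $\Gamma$ has $f(\x)=O(L^9\alpha)$.

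The second property has to hold for all $\x$ simultaneously, because the solver's answer depends on our random choices. A union bound over $2^n$ vectors would need too many objectives. We show that a solution which overloads many objectives by a factor $U$ has a witness with at most $n/U^2$ variables. Merging objectives saves a further factor $U$, and together these savings produce the cube root.

\subsection{Auxiliary results}

For a nonzero $0$--$1$ matrix $A$ with $n$ columns, let $N_A$ be the number of nonzero rows and $h_A$ the largest row sum. Call $A$ \emph{balanced} if every nonzero column has sum at least $N_Ah_A/(4n)$.

\begin{lemma}\label{lem:dec}
Every $0$--$1$ matrix of size $K\times n$ is a sum of at most $L^2$ balanced matrices.
\end{lemma}
\begin{proof}
Split the nonzero rows into at most $L$ groups, within which the row sums differ by a factor of at most two. A group with $N$ rows and largest row sum $h$ contains $E\ge Nh/2$ ones. Its columns with at least $E/(2n)$ ones form a balanced matrix, and the other columns contain fewer than $E/2$ ones in total. Removing these matrices from all groups more than halves the number of ones. After $L$ such rounds nothing is left.
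\end{proof}

Call a variable \emph{forbidden} if one of its costs exceeds $1/w_1$. The solution $\x^*$ contains no such variable. Our first test is $2\Gamma$ times the number of forbidden variables in $\x$.

Now replace the forbidden columns of $C$, and all entries not exceeding $1/n$, by zeros. Round the other entries down to powers of two. As $1/w_1\le K$, at most $L+1$ powers occur. By Lemma~\ref{lem:dec}, the resulting matrix is a sum of at most $2L^3$ \emph{pieces} $cA$, where $A$ is balanced and $0<c\le1/w_1$. Each piece satisfies $cA\le C$. For every $\x$ without forbidden variables,
\begin{equation}\label{eq:pieces}
f(\x)\le1+2\sum_{\text{pieces }cA}\OWA_{\w}(cA\x).
\end{equation}

Fix a piece $cA$. Let $N$ be the largest integer in $[N_A]$ with $cW(N)\le1$, and put $\lambda=1/(cW(N))\ge1$. The \emph{linear test} of the piece is
\[
z_A(\x)=\frac{|A\x|}{\lambda N}.
\]
Let $s(\x)$ be the number of variables of $\x$ whose column in $A$ is nonzero.

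\begin{lemma}\label{lem:lin}
We have $z_A(\x^*)\le1$. If $z_A(\x)\le\Gamma$, then $s(\x)h_A\le4\Gamma\lambda n$.
\end{lemma}
\begin{proof}
The vector $A\x^*$ is integral and $\OWA_{\w}(A\x^*)\le1/c$. By~\eqref{eq:cheb} and the choice of $N$, it has at most $N$ nonzero entries. Applying~\eqref{eq:cheb} with $j=N$ gives $|A\x^*|\le\lambda N$. The second claim follows from $s(\x)N_Ah_A/(4n)\le|A\x|\le\Gamma\lambda N_A$.
\end{proof}

For a power of two $P\le N$, put
\[
U=\alpha\,\frac{W(N)}{W(P)}\ge1,\qquad t=25\Gamma\lambda U .
\]
We want the tests to enforce $(A\x)_{(P)}<t$. Call $P$ \emph{critical} if $U<N/P$ and $U<\sqrt n$. For the other values of $P$ the linear test will suffice.

For critical $P$, let $p$ be the smallest power of two with $p\ge\min\{P,n/U^2\}$. Then $p\le P$ and $p\le2n/U^2$. By~\eqref{eq:alpha} and~\eqref{eq:a}, either $U\ge N/m'$ or $U^3\ge nN/(m'P)$. In both cases
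\begin{equation}\label{eq:key}
\frac{Np}{Pm'}\le2U .
\end{equation}
Keep each row of $A$ independently with probability $p/P$, and place each kept row in one of $m'$ buckets, independently and uniformly at random. Let $B$ be the $m'\times n$ matrix whose $j$th row is the sum of the rows in bucket $j$. The \emph{sampled test} is
\[
z_{A,P}(\x)=\frac{\tp_p(B\x)}{p\lambda U}.
\]

\begin{lemma}\label{lem:complete}
For critical $P$, $\E\,z_{A,P}(\x^*)\le L+5$.
\end{lemma}
\begin{proof}
Let $\y=A\x^*$. By~\eqref{eq:cheb}, $\tp_P(\y)\le P/(cW(P))\le P\lambda U$. Hence the rows of the $P$ largest entries of $\y$ contribute at most $1$ to the expectation.

Every other entry is at most $\lambda U$. Let $Y_j$ be the contribution of these entries to bucket $j$, divided by $\lambda U$. It is a sum of independent variables in $[0,1]$, and $\E Y_j\le2$ by Lemma~\ref{lem:lin} and~\eqref{eq:key}. Thus $\E e^{Y_j}\le e^{2(e-1)}$. These entries contribute at most $\E\max_jY_j\le\ln m'+2(e-1)\le L+4$.
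\end{proof}

\begin{lemma}\label{lem:sound}
Let $P$ be critical. With probability at least $1-e^{-55L^4}$, every $\x\in\{0,1\}^n$ with $z_A(\x)\le\Gamma$ and $(A\x)_{(P)}\ge t$ satisfies $z_{A,P}(\x)>\Gamma$.
\end{lemma}
\begin{proof}
Any $p$ kept rows lie in at most $p$ buckets, so $\tp_p(B\x)$ is at least the sum of their values. If $p=P$, all rows are kept and $z_{A,P}(\x)\ge25\Gamma$. Assume $p<P$, so that $p\ge n/U^2$.

Consider $\x$ as in the statement. Since $h_A\ge t$, Lemma~\ref{lem:lin} gives $s(\x)\le4\Gamma\lambda n/t$. Form $\x'$ by choosing each of these $s(\x)$ variables independently with probability $16L/t$. By Markov's inequality, with probability at least $1/2$,
\[
|\x'|\le\frac{32L\,s(\x)}{t}\le\frac{128L\Gamma\lambda n}{t^2}\le\frac{Lp}{4\Gamma}=:s'.
\]
Let $R(\x')=\{k:(A\x')_k\ge8L\}$. A row with $(A\x)_k\ge t$ lies outside $R(\x')$ with probability at most $e^{-2L}$. A row with $(A\x)_k<t/12$ lies in it with probability at most $2^{-8L}$. Since $Ke^{-2L}<1/2$, there is a \emph{witness} $\x'$ with
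\[
|\x'|\le s',\qquad |R(\x')|\ge P,\qquad (A\x)_k\ge t/12\ \text{ for all }k\in R(\x').
\]

A witness is nonempty, so there is nothing to prove if $s'<1$. Otherwise, there are at most $(n+1)^{s'}\le e^{Ls'}$ sets $\x'$ with $|\x'|\le s'$ and $|R(\x')|\ge P$. This family does not depend on which rows are kept. For each member, the probability that fewer than $p/2$ rows of $R(\x')$ are kept is at most $e^{-p/8}=e^{-56L^4s'}$. With probability at least $1-e^{-55L^4}$ this happens for no member. In that event every $\x$ as in the statement has $\tp_p(B\x)\ge pt/24$, and so $z_{A,P}(\x)\ge25\Gamma/24$.
\end{proof}

\begin{lemma}\label{lem:all}
With probability at least $1/2$, both of the following hold.
\begin{enumerate}
\item[(a)] The sum of all tests at $\x^*$ is at most $\Gamma/2$.
\item[(b)] Every $\x\in\{0,1\}^n$ at which all tests are at most $\Gamma$ has $f(\x)\le1+100L^4\Gamma\alpha$.
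\end{enumerate}
\end{lemma}
\begin{proof}
Each piece has at most $L$ sampled tests. By Lemmas~\ref{lem:lin} and~\ref{lem:complete}, the sum in (a) has expectation at most $2L^3(1+L(L+5))\le14L^5=\Gamma/8$. So (a) holds with probability at least $3/4$. With probability at least $3/4$, the conclusion of Lemma~\ref{lem:sound} holds for all sampled tests. We deduce (b) from this.

Fix a piece and a power of two $P\le K$. We claim that
\begin{equation}\label{eq:rank}
c\,(A\x)_{(P)}\le25\Gamma\alpha/W(P).
\end{equation}
The linear test gives $(A\x)_{(P)}\le\Gamma\lambda N/P$. If $P>N$, this implies $c(A\x)_{(P)}\le\Gamma N/(PW(N))\le\Gamma/W(P)$. If $P\le N$, then~\eqref{eq:rank} says that $(A\x)_{(P)}\le t$. For $U\ge N/P$ this follows from the same bound. For $U\ge\sqrt n$, Lemma~\ref{lem:lin} shows that every entry of $A\x$ is at most
\[
\min\{s(\x),h_A\}\le\sqrt{4\Gamma\lambda n}\le t .
\]
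In the remaining case $P$ is critical, and Lemma~\ref{lem:sound} applies.

The ranks $P,\dots,2P-1$ have total weight at most $W(P)$. Summing~\eqref{eq:rank} over $P$ therefore gives $\OWA_{\w}(cA\x)\le25L\Gamma\alpha$. The first test excludes forbidden variables, so (b) follows from~\eqref{eq:pieces}.
\end{proof}

\subsection{The reduced instance}\label{sec:instance}

We combine the tests into one reduced instance whose criterion satisfies
\begin{equation}\label{eq:sandwich}
\max_{\text{tests }z}z(\x)\ \le\ \bar f(\x)\ \le\sum_{\text{tests }z}z(\x).
\end{equation}
If $m'=1$, all tests are linear, and we take $m$ copies of their sum.

Otherwise, every test has the form $\tp_p(G\x)/p$, where $G$ is a nonnegative $m'\times n$ matrix and $p\le K$ is a power of two. For a linear test take $p=1$. Let $G_p$ be the sum of the matrices of all tests with parameter $p$. Then $\tp_p(G_p\x)/p$ lies between the maximum and the sum of these tests.

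The matrices $G_p$ have at most $Lm'\le m-1$ rows in total. Make each row of $G_p$ an objective with $\nu_j=1/(mp)$. Add zero objectives until there are $m$, and give them the remaining probability. With $\pmb v=(1,0,\dots,0)$ we obtain
\[
\bar f(\x)=\max\Big\{\sum_j\pi_j\,\pmb a_j^T\x:\ 0\le\pi_j\le m\nu_j,\ \sum_j\pi_j\le1\Big\}.
\]
This is a conditional value at risk. It lies between the maximum and the sum of the numbers $\tp_p(G_p\x)/p$, which proves~\eqref{eq:sandwich}.

The \textsc{Sampled Aggregation Algorithm} first calls the solver on the average of the $K$ objectives, and receives $\x_0$. It stops if $f(\x_0)=0$. Otherwise it tries $\tau=f(\x_0)/2^i$ for $i=0,\dots,\lceil\log_2(2K)\rceil$. For each $\tau$, it builds the reduced instance for the costs $C/\tau$ and calls the solver. It returns the best solution found.

\begin{theorem}\label{thm:upper}
For nonnegative costs, nonincreasing weights and $1\le m\le K$, the \textsc{Sampled Aggregation Algorithm} runs in polynomial time and calls an $m$-solver $O(\log(2K))$ times. With probability at least $1/2$ it returns $\x\in\X$ with
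\[
f(\x)\le O\big(\log^{10}(2nK)\big)\cdot\alpha^*(n,m,\w)\cdot\OPT .
\]
This remains true if the solver returns only $2$-approximate solutions.
\end{theorem}
\begin{proof}
The value $f(\x)$ lies between the average objective and $K$ times the average. Hence $f(\x_0)\le2K\cdot\OPT$, and some $\tau$ satisfies $\OPT\le\tau\le2\,\OPT$. Apply Lemma~\ref{lem:all} to $C/\tau$. By (a) and~\eqref{eq:sandwich}, the solver's answer has $\bar f(\x)\le2\bar f(\x^*)\le\Gamma$, so all tests are at most $\Gamma$ at $\x$. Now (b) and~\eqref{eq:a} give the bound.
\end{proof}

The probabilities $\pmb\nu$ can be avoided if the solver is exact and the objectives may have constant terms. Only the case $m'>1$ needs an argument. Number the matrices $G_p$ as $G_{p_1},G_{p_2},\dots$, and multiply the $i$th by $(m')^i/p_i$. Add a constant to each block of $m'$ objectives, so that block $i$ exceeds block $i+1$ at every $\x$. Give the first $\min\{p_i,m'\}$ ranks of block $i$ the weight $(m')^{-i}$, and its other ranks the weight $(m')^{-i-1}$.

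These weights are nonincreasing. Up to normalization and an additive constant, the resulting ordinary OWA criterion lies between $\sum_p\tp_p(G_p\x)/p$ and twice this sum. By Lemma~\ref{lem:all}(a), all tests are at most $\Gamma$ at its minimizer, and the proof goes through.

\section{The lower bound}\label{sec:lower}

We now consider algorithms that make at most $Q\ge1$ calls to an exact $m$-solver. The reduced weights $\pmb v$ need not be monotone, and we also allow nonnegative constant terms in the reduced objectives. From here on $L=\lceil\log_2(2nKQ)\rceil$.

The feasible set will consist of many bad solutions and one good solution, chosen at random. We show that, for any reduced instance, some bad solution is very likely to look at least as good as the hidden one. Each reduced objective is split into a few large coefficients and a flat remainder. The large coefficients have too few degrees of freedom to recognize the bad solutions, and the remainder is handled by concentration.

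\subsection{Auxiliary results}

For a class $\F$ of subsets of some universe, let $\Pi_\F(T)$ be the largest number of different traces of $\F$ on $T$ points. We use two classical facts.
\begin{itemize}
\item Draw $T\ge2/\eta^2$ independent points from a distribution. The probability that the frequency of some member of $\F$ differs from its measure by more than $\eta$ is at most $4\Pi_\F(2T)e^{-\eta^2T/8}$ (the VC inequality~\cite{VC71}).
\item Any $T$ real polynomials of degree at most $3$ in $d$ variables have at most $(66T)^d$ sign vectors in $\{-,0,+\}^T$ (Warren's bound~\cite{W68}, in the form given in~\cite{GJ95}).
\end{itemize}

Fix positive integers $h\le n_0\le n$. Let $\F$ consist of all families
\[
\D=\{S\subseteq[n_0]:\ \WOWA_{\pmb\nu,\pmb v}\big(b_1+\pmb g_1(S),\dots,b_m+\pmb g_m(S)\big)<\theta\}.
\]
Here $\pmb\nu,\pmb v$ are probability vectors, $\theta\in\R$, $b_j\ge0$, and each $\pmb g_j\ge0$ has at most $h$ nonzero entries. Every $\D\in\F$ is closed under taking subsets. For any $S_0\subseteq[n_0]$, the family $\D/S_0=\{S:S\cup S_0\in\D\}$ is again in $\F$: add $\pmb g_j(S_0)$ to $b_j$, and set $\pmb g_j$ to zero on $S_0$.

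\begin{lemma}\label{lem:growth}
$\Pi_\F(T)\le n^{mh}(66m^2T)^{15mh}$.
\end{lemma}
\begin{proof}
Fix $T$ sets. There are at most $n^{mh}$ ways to choose $h$ positions for each $\pmb g_j$. After this choice, at most $5mh$ real parameters remain.

The order of the $m$ objective values, on each of the $T$ sets, is determined by the signs of at most $m^2T$ linear polynomials. Given these orders, at most $m^2T$ further linear polynomials locate the partial sums of $\pmb\nu$ among the breakpoints $i/m$. Given these locations too, $\WOWA-\theta$ on each set is a polynomial of degree at most $3$ in the parameters. Apply Warren's bound to each of the three stages.
\end{proof}

Let $c_1,c_2$ be sufficiently large absolute integer constants, and put $\Lambda=c_1L^2$. Suppose that positive integers $p,h,M$ satisfy
\begin{equation}\label{eq:par}
p\le m,\qquad h\ge2\Lambda,\qquad n_0:=ph^2\le n,\qquad c_2Lmh/4\le M\le K .
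\end{equation}
Put $\delta=1/(10Q)$ and $\eta=\delta/(8p)$. A \emph{random row} is a subset of $[n_0]$ that contains each element independently with probability $1/(ph)$. For $i=0,\dots,p$, let $\mu_i$ be the distribution of the union of $\Lambda(p-i)$ independent random rows. Define
\[
\varphi_{\D,i}(S)=\Pr_{R\sim\mu_i}[S\cup R\in\D].
\]
This function is nonincreasing in $S$, and $\varphi_{\D,p}$ is the indicator of $\D$.

\begin{lemma}\label{lem:rows}
There are sets $S_1,\dots,S_M\subseteq[n_0]$ with the following properties.
\begin{enumerate}
\item[(a)] We have $h/2\le|S_k|\le2h$ for all $k$, and every element lies in at most $2M/(ph)$ of the sets.
\item[(b)] If $\pmb a\in[0,1]^{n_0}$ and $|\pmb a|\le h$, then $\pmb a(S_k)>6L$ for fewer than $h$ indices $k$.
\item[(c)] Let $\D\in\F$, $i\in[p]$ and $\gamma\in\R$. If a random row $Z$ satisfies $\varphi_{\D,i}(Z)\ge\gamma$ with probability at least $1/2$, then $\varphi_{\D,i}(S_k)\ge\gamma-2\eta$ for at least $M/4$ indices $k$.
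\end{enumerate}
\end{lemma}
\begin{proof}
Take $M$ independent random rows. We show that each property fails with probability less than $1/4$. For (a) this follows from the Chernoff bounds, since the two means are $h\ge2\Lambda$ and $M/(ph)\ge c_2L/4$.

If (b) fails, then some $h$ rows have $\sum_k\pmb a(S_k)>6Lh$. This sum is maximized by the indicator of a set of $h$ elements. So some $h$ rows and $h$ elements have more than $6Lh$ incidences. For a fixed choice the expected number is at most $h$, and there are at most $(Mn)^h\le2^{Lh}$ choices. The probability is therefore at most $2^{-5Lh}$.

For (c), first apply the VC inequality and Lemma~\ref{lem:growth} to each $\mu_i$. This gives sets $R_{i,1},\dots,R_{i,T}$, with $T=(mhL/\eta)^{O(1)}=2^{O(L)}$, on which every member of $\F$ has frequency within $\eta$ of its $\mu_i$-measure. Fix these sets before drawing the rows. Since $\D/S\in\F$, the function
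\[
\hat\varphi_{\D,i}(S)=\frac1T\,\big|\{l:S\cup R_{i,l}\in\D\}\big|
\]
is within $\eta$ of $\varphi_{\D,i}(S)$ for all $\D$ and $S$.

Let $\mathcal H$ consist of the families $\{S:\hat\varphi_{\D,i}(S)\ge\gamma'\}$, over all $\D$, $i$ and $\gamma'$. Then
\[
\Pi_{\mathcal H}(2M)\le p(T+2)\,\Pi_\F(2MT)=2^{O(mhL)},
\]
where the implied constant does not depend on $c_1$ or $c_2$. Apply the VC inequality again, with $c_2$ large. With probability more than $3/4$, every member of $\mathcal H$ of measure at least $1/2$ contains at least $M/4$ of the rows. Taking $\gamma'=\gamma-\eta$ gives (c).
\end{proof}

Fix such sets, and let $\X_0$ be the family of all unions $\bigcup_{k\in I}S_k$ with $|I|=p$. These are the bad solutions. The hidden solution is $S^*\sim\mu_0$. It contains each element independently with probability
\[
\sigma=1-\Big(1-\frac1{ph}\Big)^{\Lambda p}\in\Big[\frac{\Lambda}{2h},\frac{\Lambda}{h}\Big].
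\]

\begin{lemma}\label{lem:query}
For every fixed reduced instance, $\Pr[\bar f(S^*)<\min_{S\in\X_0}\bar f(S)]\le\delta$.
\end{lemma}
\begin{proof}
Let $\theta=\min_{S\in\X_0}\bar f(S)$, and suppose that the probability exceeds $\delta$.

Restrict $\pmb a_j$ to $[n_0]$, and cap its entries at the $h$th largest one. Write the capped vector as $s_j\hat{\pmb a}_j$, with $s_j\ge0$, $|\hat{\pmb a}_j|=h$ and $\hat{\pmb a}_j\in[0,1]^{n_0}$. This is possible because its largest entry occurs at least $h$ times. Thus
\[
\pmb a_j=\pmb g_j+s_j\hat{\pmb a}_j,
\]
where $\pmb g_j\ge0$ has fewer than $h$ nonzero entries. Let $b_j$ be $\Lambda s_j/4$ plus the constant term of objective $j$. These data define a family $\D\in\F$.

We have $\E\,\hat{\pmb a}_j(S^*)\ge\Lambda/2$. Except with probability $me^{-\Lambda/16}\le\delta/2$, all $j$ satisfy $\hat{\pmb a}_j(S^*)\ge\Lambda/4$. In that event $\bar f(S^*)<\theta$ implies $S^*\in\D$. Hence
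\[
\varphi_{\D,0}(\emptyset)>\delta/2 .
\]
We shall find $S\in\X_0\cap\D$ with $\hat{\pmb a}_j(S)\le\Lambda/4$ for all $j$. Such a set has $\bar f(S)<\theta$, which is a contradiction.

We choose $p$ indices one at a time. Before step $i$, let $I$ be the set of the $i-1$ chosen indices, and put
\[
S=\bigcup_{k\in I}S_k,\qquad \Psi=\sum_{j\in[m]}\exp\Big(\frac1{6L}\sum_{k\in I}\hat{\pmb a}_j(S_k)\Big).
\]
Let $\gamma$ be a median of $\varphi_{\D,i}(S\cup Z)$ for a random row $Z$. With independent random rows $Z_1,\dots,Z_\Lambda$, monotonicity gives
\[
\varphi_{\D,i-1}(S)=\E\,\varphi_{\D,i}(S\cup Z_1\cup\dots\cup Z_\Lambda)
\le\E\min_l\varphi_{\D,i}(S\cup Z_l)\le\gamma+2^{-\Lambda}\le\gamma+\eta .
\]
By Lemma~\ref{lem:rows}(c), applied to $\D/S$, at least $M/4$ indices $k$ satisfy
\begin{equation}\label{eq:step}
\varphi_{\D,i}(S\cup S_k)\ge\varphi_{\D,i-1}(S)-3\eta .
\end{equation}

Discard the indices in $I$, and those with $\hat{\pmb a}_j(S_k)>6L$ for some $j$. By Lemma~\ref{lem:rows}(b), this removes at most $p+mh\le M/8$ indices, so at least $M/8$ remain. By Lemma~\ref{lem:rows}(a), $\sum_{k\in[M]}\hat{\pmb a}_j(S_k)\le2M/p$. For each $j$, the average of $\hat{\pmb a}_j(S_k)$ over the remaining indices is therefore at most $16/p$. Since $e^y\le1+2y$ on $[0,1]$, one of these indices increases $\Psi$ by a factor of at most $1+32/(6Lp)$. Add it to $I$.

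After $p$ steps we have $S\in\X_0$. By~\eqref{eq:step}, $\varphi_{\D,p}(S)>\delta/2-3\eta p>0$, so $S\in\D$. Also $\Psi\le me^{32/(6L)}$, so $\hat{\pmb a}_j(S)\le6L\ln m+32\le\Lambda/4$ for all $j$.
\end{proof}

\subsection{The hard instances}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $n,Q\ge1$ and $1\le m\le K$, and let $\w$ be nonincreasing. Consider any randomized algorithm that makes at most $Q$ calls to an $m$-solver. Then there are a $0$--$1$ cost matrix $C$, a set $\X\subseteq\{0,1\}^n$ and an exact $m$-solver for $\X$ such that, with probability at least $3/4$, the output $\x$ is infeasible or satisfies
\[
f(\x)>\frac{\alpha^*(n,m,\w)}{c\,\log_2^3(2nKQ)}\cdot\OPT .
\]
\end{theorem}
\begin{proof}
Let $c_3$ be a constant that is large compared with $c_1c_2$. If $\alpha^*\le c_3L^3$, the factor in the statement is less than $1$ for large $c$, and any instance with $\OPT>0$ will do.

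Otherwise, choose $P,N$ attaining~\eqref{eq:alpha}, and let $u$ be the minimum of the four terms there. Then $u\ge\alpha^*>c_3L^3$. Put
\[
p=\lfloor\min\{P,m,n/u^2\}\rfloor,\qquad d=\lfloor P/p\rfloor,\qquad M=\lfloor N/d\rfloor,\qquad h=\lfloor u/(c_2L)\rfloor .
\]
We have $p\ge1$ because $u\le\sqrt n$. The other three bounds on $u$ give $(N/P)\min\{P,m,n/u^2\}\ge mu$. Hence $M\ge\lfloor Np/P\rfloor\ge mu/4$, and~\eqref{eq:par} holds.

Let $C$ contain $d$ copies of the indicator of each $S_k$, and let its other rows be zero. Every $S\in\X_0$ has value at least $h/2$ in at least $pd\ge P/2$ objectives. Thus
\[
f(S)\ge hW(P)/4\qquad(S\in\X_0).
\]
On the other hand, $\E|S_k\cap S^*|\le2\Lambda$. With probability at least $1-M2^{-12\Lambda}\ge0.99$, all these intersections have size at most $12\Lambda$, and then $f(S^*)\le12\Lambda W(N)$. The ratio of the two bounds is
\[
\frac{hW(P)}{48\Lambda W(N)}\ge\frac{\alpha^*}{96c_1c_2L^3}.
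\]

Set $\X=\X_0\cup\{S^*\}$. The solver returns the lexicographically first minimizer in $\X_0$, unless $S^*$ is strictly better. Fix the random choices of the algorithm, and consider its run on the feasible set $\X_0$. The calls and the output of this run do not depend on $S^*$. By Lemma~\ref{lem:query}, the run on $\X$ is identical with probability at least $1-Q\delta=0.9$. Since $\sigma\le1/2$, the output of the first run equals $S^*$ with probability at most $(1-\sigma)^{n_0}\le0.01$.

So, with probability at least $3/4$, the bound on $f(S^*)$ holds and the output is infeasible or lies in $\X_0$. By averaging, this is true for some fixed $S^*$, with the probability taken over the choices of the algorithm alone.
\end{proof}

\section{Weights with bounded \texorpdfstring{$w_1K$}{w1K}}\label{sec:bounded}

Put $\kappa=w_1K$. In this section a reduced instance may repeat objectives and use a weight vector of any length, and we count only its distinct objectives.

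\begin{theorem}\label{thm:sample}
Let the costs be nonnegative, the weights nonincreasing, and $\varepsilon\in(0,1)$. In randomized polynomial time one can construct a matrix $\bar C$, made of repeated rows of $C$, such that the following holds with probability at least $1/2$. The matrix has $O(\kappa^2\varepsilon^{-2}n\log(2nK/\varepsilon))$ distinct rows, and
\[
|\OWA_{\w}(\bar C\x)-f(\x)|\le\varepsilon f(\x)\qquad\text{for all }\x\in\R_+^n .
\]
Here $\w$ or $\bar C\x$ is padded with zeros as needed.
\end{theorem}
\begin{proof}
Remove zero columns and rescale the variables so that every column has sum $1$. By homogeneity it suffices to consider $\y=C\x$ in the convex hull $\mathcal Y$ of the columns. Put $\zeta=\varepsilon/(2\kappa)$ and $R=c\,\zeta^{-2}\ln(2nK/\zeta)$, with a large constant $c$. Define
\[
q_k=1/K+\max_iC_{ki},\qquad d_k=\max\{1,\lfloor1/(Rq_k)\rfloor\}\le K .
\]
Independently for each $k$, take $\xi_k=d_k$ copies of row $k$ with probability $1/d_k$, and $\xi_k=0$ copies otherwise. The expected number of distinct rows is at most $2R\sum_kq_k\le2R(n+1)$. By Markov's inequality, the stated bound on their number holds with probability at least $3/4$.

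For $\theta\ge0$ let
\[
\Delta(\theta)=\sup_{\y\in\mathcal Y}\Big|\sum_k(\xi_k-1)(y_k-\theta)^+\Big| .
\]
Only rows with $d_k>1$ contribute, and they satisfy $d_kC_{ki}\le1/R$. We use symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT91}. With independent random signs $\epsilon_k$, the former replaces $\xi_k-1$ by $2\epsilon_k\xi_k$. The latter removes the $1$-Lipschitz maps $y\mapsto(y-\theta)^+$, which vanish at zero, at the cost of another factor $2$. For $0<t\le R/4$, with $k$ ranging over the contributing rows, we get
\[
\E e^{t\Delta(\theta)}\le\E\exp\Big(4t\max_i\Big|\sum_k\epsilon_k\xi_kC_{ki}\Big|\Big)
\le2\sum_i\prod_k\big(1+16t^2d_kC_{ki}^2\big)\le2n\,e^{16t^2/R}.
\]
Here we used $\cosh z\le1+z^2$ for $|z|\le1$. Taking $t=\zeta R/32$ gives $\Pr[\Delta(\theta)>\zeta]\le2ne^{-\zeta^2R/64}$.

The function $\Delta$ is $K^2$-Lipschitz and vanishes for $\theta\ge1$. A union bound over a grid of step $\zeta/K^2$ shows that $\Delta\le2\zeta$ everywhere, with probability at least $3/4$. Since
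\[
\tp_j(\y)=\min_{\theta\ge0}\Big\{j\theta+\sum_k(y_k-\theta)^+\Big\},
\]
the sampling then changes each $\tp_j$ by at most $2\zeta$. Finally, $\OWA_{\w}=\sum_j(w_j-w_{j+1})\tp_j$ with $w_{K+1}=0$. So the criterion changes by at most $2\zeta w_1=\varepsilon/K$, which is at most $\varepsilon f(\x)$ by~\eqref{eq:cheb}.
\end{proof}

\begin{theorem}\label{thm:threshold}
For every integer $r\ge2$ and every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\w$ be nonincreasing, let $r$ divide $K$, and let $1\le m\le c\min\{n,K\}/\log_2^3(2nKQ)$. Then no algorithm with $Q$ solver calls attains the ratio $(1-\varepsilon)\,rW(K/r)$ with probability $1/2$ on all instances. This holds even if the solver can minimize any nondecreasing function of $m$ nonnegative linear objectives.
\end{theorem}
\begin{proof}
Choose $\zeta\le1/8$ small in terms of $\varepsilon$, and $c_4$ large in terms of $r$ and $\zeta$. Put $h=\lceil c_4L\rceil$, $b=\lceil c_4hL\rceil$ and $p=\lceil mb/\zeta\rceil$. For small $c$ we have $prh\le n$ and $p\le\zeta K/r$.

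Take $pr$ disjoint blocks of $h$ variables. Let $C$ contain $\lfloor K/(pr)\rfloor$ copies of the indicator of each block, and zero rows otherwise. Let $\X_0$ consist of all unions of $p$ blocks. Each has value at least $(1-\zeta)hW(K/r)$. Let $S^*$ contain each variable of the blocks independently with probability $(1+4\zeta)/r$. With probability at least $0.99$, $f(S^*)\le(1+\zeta)(1+4\zeta)h/r$.

Fix a call, and restrict its objectives to the blocks. Capping at the $b$th largest entry, write $\pmb a_j=\pmb g_j+s_j\hat{\pmb a}_j$, where $\pmb g_j\ge0$ has fewer than $b$ nonzero entries, $|\hat{\pmb a}_j|=b$, and all entries of $\hat{\pmb a}_j$ lie in $[0,1]$. At least $(1-\zeta)pr$ blocks avoid the supports of all $\pmb g_j$.

Let $S$ be the union of $p$ of these blocks, chosen uniformly. Then $\E\,\hat{\pmb a}_j(S)\le b/((1-\zeta)r)$, and each block contributes at most $h\le b/(c_4L)$. The Chernoff bounds also hold for sampling without replacement~\cite{H63}. Hence some such $S$ has $\hat{\pmb a}_j(S)\le(1+2\zeta)b/r$ for all $j$. With probability at least $1-1/(10Q)$, we also have $\hat{\pmb a}_j(S^*)\ge(1+2\zeta)b/r$ for all $j$. In that event $S$ is no worse than $S^*$ in every objective of the call.

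No fixed set equals $S^*$ with probability above $(3/4)^{prh}\le0.01$. The comparison of the two runs in the proof of Theorem~\ref{thm:lower} now applies. It gives the ratio $(1-\zeta)\,rW(K/r)/((1+\zeta)(1+4\zeta))$, which exceeds the stated one for small $\zeta$.
\end{proof}

Suppose that $W(j)=g(j/K)$ for a fixed concave function $g$ with $g'(0)<\infty$, as in the experiments of~\cite{CGKZ18}. Then $\kappa\le g'(0)$, and $rW(K/r)=rg(1/r)$ tends to $g'(0)$ as $r$ grows. The proof above uses divisibility only to give a meaning to $W(K/r)$, so here it applies to all $K$, with $g(1/r)$ in its place. For $K\ge n$ and polynomially many calls, the best ratio therefore stays close to $w_1K$ while $m=o(n/\log^3K)$, and is close to $1$ once $m/(n\log K)$ is large.

\section{Conclusions}

For nonnegative costs and nonincreasing weights, formula~\eqref{eq:alpha} gives the best ratio that a solver for $m$ objectives can deliver on a general feasible set, up to polylogarithmic factors. For the $p$-centra criterion and a target ratio $\alpha<\min\{\kappa,\sqrt n\}$, solving~\eqref{eq:centra} for $m$ gives $\min\{K/\alpha,\ \kappa n/\alpha^3\}$. So averaging groups of objectives is essentially optimal up to $K\approx\kappa n/\alpha^2$. Beyond this point, further scenarios affect only the logarithmic factors.

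We have not optimized these factors, and we make no claim about the practical performance of the algorithm. The lower bounds concern access through a solver, so they leave room for methods that use the structure of a particular problem. It remains open whether~\eqref{eq:alpha} is correct up to a constant factor, and whether ordinary OWA instances without constant terms can attain it for all weights.

\end{document}
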